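# ODD NODES, NARROW CUTS AND THE MIXED POSTMAN

Claude

*Autonomous unpublished manuscript*

The mixed postman problem is studied in terms of the number $k$ of nodes of odd degree. For strongly connected mixed graphs with non-negative lengths and $0<\varepsilon\le\frac12$, a deterministic algorithm is given which finds a tour within a factor $1+\varepsilon$ of the optimum in time $(1/\varepsilon)^{O(k/\varepsilon^2)}$ times a fixed polynomial. The exact problem is shown to be NP-hard for $k=2$, even in planar graphs with unit lengths and degrees at most four. Under the gap exponential time hypothesis, time exponential in $k/\varepsilon$ is necessary for small $\varepsilon$.

## 1. Introduction

Edmonds and Johnson [7] found a shortest postman tour in polynomial time in two main cases. In one, there are no one-way streets. In the other, one-way and two-way streets may both occur, but every node has even degree. The general mixed problem is NP-hard [14]. Frederickson [8] approximated it within $5/3$, and the best published ratio known to us is the $3/2$ of Raghavachari and Veerasamy [16].

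The first case survives a bounded number of one-way streets [9]. We ask what survives of the second when there are a few odd nodes. Can one still come arbitrarily close to the optimum, at a price depending only on their number $k$?

One can. Theorem 5.1 gives ratio $1+\varepsilon$, for arbitrary non-negative lengths, in time $(1/\varepsilon)^{O(k/\varepsilon^2)}$ times a fixed polynomial. Thus there is a polynomial approximation scheme whenever $k$ is at most logarithmic in the size of the graph. We have not seen this question raised. The nearest result concerns the undirected rural postman problem, which can be approximately reduced to a size depending on the numbers of odd nodes and of components of the required edges [4].

The corresponding exact question has been raised. Van Bevern, Niedermeier, Sorge and Weller [5] asked whether the mixed problem is fixed-parameter tractable in $k$, and the question is repeated in [10]. Theorem 6.1 shows that it is not, unless P = NP: two odd nodes already make it NP-hard.

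Section 2 gives a flow relaxation, which errs only on edges with net flow zero. In Section 3 we show that, after local improvements, much of the length of those edges lies in a nested family of small cuts. Section 4 corrects the relaxation along several such families at once, and Section 5 shows that $2/\varepsilon$ families suffice. Section 6 contains the hardness results.

## 2. The mixed postman problem

A *mixed graph* $G$ has a set $N$ of nodes and a set $E=D\cup U$ of $m$ edges, those of $D$ being directed and those of $U$ undirected. Parallel edges are allowed. Each edge joins two distinct nodes and has a rational length $c_e\ge0$, and $c(F)$ denotes the total length of a set $F$ of edges. A node is *odd* if its degree, counting edges of both kinds, is odd. There are $k$ odd nodes.

A *tour* is a closed walk which respects the directions in $D$, and a *postman tour* is a tour using every edge. We assume that $G$ is strongly connected, so that postman tours exist, and write OPT for their least length.

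Give each undirected edge an arbitrary reference direction. By a *circulation* we mean an integer vector $(x_e,\ e\in E)$ which conserves flow at every node and has $x_e\ge1$ for $e\in D$. An edge with $x_e=0$ is *null*, and $Z(x)$ is the set of null edges. Put

$$f(x)=\sum_{e\in E}c_e\max\{1,|x_e|\},\qquad \ell(x)=f(x)+c(Z(x)). \tag{2.1}$$

The net traversals of a postman tour form a circulation $x$. The tour has length at least $\ell(x)$, because it uses each null edge at least twice. Conversely, given $x$, take $|x_e|$ suitably directed copies of each edge which is not null and two opposite copies of each null edge. An Euler tour of the result is a postman tour of length $\ell(x)$. Hence OPT is the minimum of $\ell$.

Each term of $f$ is convex and piecewise linear, with integer breakpoints. Minimizing $f$ is therefore a min-cost flow problem, and it remains one when integer imbalances are prescribed at the nodes. This is the flow problem of [7, Section 7]. Its minimum $L$ satisfies

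$$c(E)\le L\le \mathrm{OPT}\le 2L. \tag{2.2}$$

If $L=0$, every postman tour is optimum, so suppose $L>0$.

In Sections 3–5 we work with a number $\varepsilon$ such that $1/\varepsilon$ is an integer, at least 2. We also round the lengths in the usual way. Some optimum tour has at most $m(m+1)$ steps: mark one traversal of each edge, and delete closed subwalks between consecutive marks. Let $\mu=\varepsilon L/(m(m+1))$, and replace $c_e$ by $\lfloor c_e/\mu\rfloor+1$. Measured in units of $\mu$, no tour becomes shorter, and the optimum grows by a factor of at most $1+\varepsilon$. At the cost of that factor, and with $L$ recomputed, we may assume that

$$\text{every } c_e \text{ is a positive integer, and } L\le 3m(m+1)/\varepsilon. \tag{2.3}$$

## 3. Parity and narrow cuts

The function $f$ undercharges null edges. We shall correct it on a set $X\subseteq U$ only. Write

$$f_X(x)=f(x)+c(Z(x)\cap X),\qquad z(x)=c(Z(x)\setminus X), \tag{3.1}$$

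so that $\ell=f_X+z$. In this section $X$ is fixed.

Let $J$ be the set of edges with $x_e$ even. By conservation, every node meets an even number of edges outside $J$. The nodes of odd degree in $J$ are therefore exactly the odd nodes of $G$.

Suppose that $J$ contains a circuit, directions being ignored. Sending one unit around it in either sense gives a circulation, since the directed edges in $J$ have $x_e\ge2$. When $t$ is even, the function $\max\{1,|\cdot|\}$ is linear on $[t-1,t+1]$, so one of the two senses does not increase $f$. The edges of the circuit leave $J$, and no edge becomes null. Thus neither $f_X$ nor $z$ increases. This is a form of the parity arguments in [7, 8].

After at most $m$ such changes, $J$ is a forest, and we call $x$ *reduced*. If $k=0$, the forest is empty, so reducing a minimizer of $f$ solves the problem exactly. We assume from now on that $k\ge2$.

Let $x$ be reduced. Repeatedly removing a path between two leaves partitions $J$ into $k/2$ paths. Choose a *forward* sense on each path, without regard to the directions in $G$. For $e\in J$, let $a_e$ be the change in $c_e\max\{1,|x_e|\}$ when one unit is sent forward through $e$. Sending it backward gives the change $-a_e$. Given $0<\eta\le1$, let

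$$p_e=\begin{cases}c_e,& e\in Z(x)\cap X,\\ \eta c_e,& e\in Z(x)\setminus X,\\ 0,&\text{otherwise.}\end{cases}$$

Since $a_e=0$ on null edges, $|a_e|+p_e\le c_e$.

Form two networks $A^+$ and $A^-$ on $N$. Each has an *ordinary* arc of length $c_e$ for every permitted direction of every edge $e$. In addition, if $e\in J$ runs forward from $u$ to $v$, then $A^+$ has a *special* arc $(u,v)$ of length $a_e-p_e$, and $A^-$ has a special arc $(v,u)$ of length $-a_e-p_e$.

**Lemma 3.1.** *If $A^+$ or $A^-$ has a simple directed circuit of negative length, then sending one unit around it gives a circulation with a smaller value of $f_X+\eta z$.*

*Proof.* A simple circuit can use two arcs coming from the same edge $e$ only if it consists of those two arcs. At most one of them is special, so the length is then at least $c_e-|a_e|-p_e\ge0$. A negative circuit therefore uses each edge at most once.

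Flow on a directed edge is lowered only by a special arc, and then $x_e\ge2$. So the result is a circulation. An ordinary arc raises the contribution of its edge to $f_X+\eta z$ by at most $c_e$. A special arc changes that contribution by exactly its own length. ∎

When there is no negative circuit, we obtain small cuts instead. For an integer function $h$ on $N$ and an integer $j$, called a *level*, let $C_h(j)$ be the set of edges joining a node with $h<j$ to a node with $h\ge j$. An edge $e$ with ends $u,v$ lies in exactly $d_h(e)=|h(u)-h(v)|$ of these cuts.

A *layering* of a set $Y\subseteq U$, of *width* $q$, is an integer function $h$ on $N$ with minimum zero such that:

(i) every cut $C_h(j)$ has at most $q$ edges;

(ii) every cut $C_h(j)$ has at most $k/2$ edges of $Y$, and $d_h(e)\ge c_e/2$ for $e\in Y$;

(iii) the sum of $d_h(e)$ over the steps of any tour is at most $3/\varepsilon^2$ times the length of that tour.

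Condition (iii) applies in particular to an optimum tour, although we do not know one.

**Lemma 3.2.** *Let $x$ be reduced, with $z=z(x)>\varepsilon L$, and let $\eta=(\varepsilon L/z)^2$. If neither $A^+$ nor $A^-$ has a negative circuit, then one can find in polynomial time a set $Y\subseteq Z(x)\setminus X$ with $c(Y)\ge z/2$, and a layering of $Y$ of width*

$$q=\frac{12kz}{\varepsilon^2L}. \tag{3.2}$$

*Proof.* Since $z\le c(E)\le L$, we have $\varepsilon^2\le\eta<1$. Shortest path computations give potentials $\pi^+$ and $\pi^-$ such that $\pi^\pm(v)-\pi^\pm(u)$ is at most the length of each arc $(u,v)$ of $A^\pm$. If $e\in J$ runs forward from $u$ to $v$, then

$$\pi^+(v)-\pi^+(u)\le a_e-p_e,\qquad \pi^-(v)-\pi^-(u)\ge a_e+p_e.$$

Thus $\pi^--\pi^+$ rises by at least $2p_e$ along $e$. Define

$$H=\left\lfloor\frac{\pi^--\pi^+}{2\eta}\right\rfloor,$$

and subtract a constant so that its minimum is zero. The function $H$ is non-decreasing along each of the $k/2$ paths. Hence

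$$|C_H(j)\cap J|\le k/2\quad\text{for every } j. \tag{3.3}$$

Since $c_e$ is an integer, we also have $d_H(e)\ge c_e$ for $e\in Z(x)\setminus X$.

Consider a tour of length $T$. Its steps are ordinary arcs of both networks, so the increases of either potential along it total at most $T$. The tour is closed, so the decreases total the same amount. Taking the integer part adds at most $1\le c_e$ per step. The sum of $d_H$ along the tour is therefore at most

$$\frac{4T}{2\eta}+T\le\frac{3T}{\eta}. \tag{3.4}$$

Applying this to an optimum postman tour gives $\sum_j|C_H(j)|\le6L/\eta$.

Call level $j$ *narrow* if $|C_H(j)|\le q$, and *wide* otherwise. There are at most $6L/(\eta q)=z/(2k)$ wide levels. By (3.3), there are at most $z/4$ pairs $(e,j)$ with $j$ wide and $e\in J\cap C_H(j)$.

Let $Y$ consist of the edges $e\in Z(x)\setminus X$ which lie in $C_H(j)$ for at least $c_e/2$ narrow levels $j$. Every other edge of $Z(x)\setminus X$ does so for more than $c_e/2$ wide levels. Those other edges have total length at most $z/2$, so $c(Y)\ge z/2$.

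Finally, let $h(v)$ be the number of narrow levels $j$ with $1\le j\le H(v)$. The non-empty cuts of $h$ are the non-empty cuts of $H$ at narrow levels, with the same multiplicities. This gives (i) and (ii). Since $d_h\le d_H$ and $\eta\ge\varepsilon^2$, (iii) follows from (3.4). ∎

## 4. Circulations over several layerings

Suppose now that $X=Y_1\cup\dots\cup Y_r$, that $Y_i$ has a layering $h_i$ of width $q_i$, and that

$$1\le r\le 2/\varepsilon,\qquad \sum_i q_i\le 24k/\varepsilon^2. \tag{4.1}$$

We give a dynamic program which finds a circulation with $f_X(x)\le\mathrm{OPT}+\varepsilon L$.

Dynamic programming over narrow cuts, a notion from [1], has been used for the path traveling salesman problem [17, 19]. Overlaying nested families of small cuts comes from the treewidth reduction of [13], which was applied to the postman problem in [9]. The shifted subdivision below is in the manner of Arora [2]. It serves to keep the degree of the polynomial independent of $\varepsilon$.

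An optimum tour passes from the minimum of $h_i$ to its maximum and back. By (iii) and (2.2), every $h_i$ is thus at most $M=3L/\varepsilon^2$. Let $b$ be the least positive integer with $b^r>M$, and put

$$K=b^r,\qquad \tau=72k/\varepsilon^5.$$

Then $b\ge2$ and $K\le2^rM$.

Fix a *shift* $\sigma\in\{0,\dots,K-1\}$. An interval $[\alpha,\beta)$ is *standard* if, for some $d\in\{0,\dots,r\}$,

$$\alpha\equiv\beta\equiv\sigma \pmod{b^d},\qquad 0<\beta-\alpha\le b^{d+1}.$$

A *box* $B$ is a list $(I_1,\dots,I_r)$ of standard intervals. Its nodes are those $v$ with $h_i(v)\in I_i$ for all $i$. Its *inner* edges have both ends among these nodes, and its *boundary* edges have exactly one. The *top* box has $I_i=[\sigma-K,\sigma+K)$ for all $i$, and contains every node.

If $I_i=[\alpha_i,\beta_i)$, then every boundary edge lies in some $C_{h_i}(\alpha_i)$ or $C_{h_i}(\beta_i)$. So a box has at most $Q=48k/\varepsilon^2$ boundary edges.

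A *state* $(B,y)$ is a box together with integers $y_e$ on its boundary edges, such that $y_e\ge1$ on directed edges and $\sum|y_e|\le2r\tau$. A *completion* of the state assigns integers to the inner edges, at least 1 on directed edges, so that flow is conserved at the nodes of $B$. A box without nodes has one state, to which we give the value zero.

### 4.1. Box algorithm

Carry out the following steps for every shift $\sigma$. Of the circulations obtained, return one with the least $f_X$.

*Step 0.* List the boxes which contain a node, in increasing order of the total length of their intervals.

*Step 1.* For each state $(B,y)$ in this order, let its value $V(B,y)$ be the least of the numbers given by (A) and (B), or $+\infty$ if there is none. When the value is finite, record the corresponding completion.

(A) Find by min-cost flow a completion minimizing the contribution of the inner edges to $f$. To this contribution add the lengths of all inner edges in $X$, whether null or not.

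(B) Divide one interval of $B$ into two standard intervals, obtaining boxes $B'$ and $B''$. Choose states $(B',y')$ and $(B'',y'')$ which agree with each other and with $y$ on common edges. To $V(B',y')+V(B'',y'')$ add the contribution to $f_X$ of the edges joining the two boxes. Try all such choices.

*Step 2.* Take the completion recorded for the top box.

**Lemma 4.1.** *Under (2.3) and (4.1), the box algorithm returns a circulation $x$ with $f_X(x)\le\mathrm{OPT}+\varepsilon L$, in time $(1/\varepsilon)^{O(k/\varepsilon^2)}m^{O(1)}$.*

*Proof.* For a given shift, an integer lies in at most $(r+1)b^2$ standard intervals. Step 0 therefore lists at most $|N|(r+1)^rK^2$ boxes. Since $2r\tau\le6Q/\varepsilon^4$, each box has at most

$$2^Q\binom{Q+2r\tau}{Q}\le(6+36/\varepsilon^4)^Q$$

states. It can be divided in at most $2rK$ ways, and there are $K$ shifts. The time bound follows.

By induction, the inner edges of a recorded completion contribute at most $V(B,y)$ to $f_X$. It remains to find a shift for which the top box has value at most $\mathrm{OPT}+\varepsilon L$.

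Let $x^*$ be the circulation of an optimum tour. Call level $j$ *heavy* for $h_i$ if the sum of $|x^*_e|$ over $C_{h_i}(j)$ exceeds $\tau$, and *light* otherwise. By (iii), each $h_i$ has at most $6L/(\varepsilon^2\tau)$ heavy levels. The levels $\sigma\pm K$ are light, their cuts being empty.

For each $i$, partition $[\sigma-K,\sigma+K)$ in stages $d=r,r-1,\dots,0$. Initially the whole interval is *active*. At stage $d$, cut every active interval at all its interior light levels congruent to $\sigma$ modulo $b^d$. Pieces of length $b^d$ remain active if $d>0$. All other pieces become *final*. The cuts can be made one at a time, and every interval which arises is standard and has light ends.

Say that $j$ is *lost* for $h_i$ if $\alpha<j<\beta$ for some final piece $[\alpha,\beta)$. Such a piece, if made at stage $d$, has length $tb^d$ with $t\ge2$. Its $t-1$ interior levels congruent to $\sigma$ modulo $b^d$ are all heavy. Charging $2b^d$ to each of them pays for all the lost levels in the piece.

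A given heavy level is congruent to $\sigma$ modulo $b^d$ for a fraction $b^{-d}$ of the shifts. Its average total charge is thus at most $2(r+1)$. Since $r(r+1)\le6/\varepsilon^2$, there is a shift for which the number of lost levels, summed over all $i$, is at most

$$2r(r+1)\,\frac{6L}{\varepsilon^2\tau}\le\frac{\varepsilon L}{k}. \tag{4.2}$$

For this shift, use (B) to divide the top box into the products of final pieces, treating one coordinate after another, and use (A) on those products. All the boxes involved have light ends, so $x^*$ defines a state and a completion for each. If $X_0$ is the set of edges of $X$ which are inner edges of the final boxes, it follows that the top box has value at most

$$f_X(x^*)+c(X_0)\le\mathrm{OPT}+c(X_0).$$

An edge of $X_0\cap Y_i$ lies in $C_{h_i}(j)$ only for lost levels $j$. By (ii), $c(X_0\cap Y_i)$ is at most $k$ times the number of levels lost for $h_i$. Now (4.2) gives $c(X_0)\le\varepsilon L$. ∎

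## 5. The approximation algorithm

The algorithm alternates the improvements of Section 3 with the box algorithm. When the improvements stop with too much length still undercharged, at least half of that length is put into $X$. The functions $f_X$ and $z$ always refer to the current $X$.

### 5.1. Layering algorithm

*Step 0.* Round the lengths as in Section 2. Let $x$ be a circulation minimizing $f$, and let $L=f(x)$, $X=\emptyset$ and $r=0$.

*Step 1.* Reduce $x$. If $z(x)\le\varepsilon L$, stop and return a postman tour of length $\ell(x)$. Otherwise, form $A^+$ and $A^-$ with $\eta=(\varepsilon L/z(x))^2$.

*Step 2.* If either network has a simple negative circuit, send one unit around it and return to Step 1.

*Step 3.* Increase $r$ by one. Obtain $Y_r$ and $h_r$ from Lemma 3.2, and add $Y_r$ to $X$. Replace $x$ by the result of the box algorithm for $h_1,\dots,h_r$, and return to Step 1.

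**Theorem 5.1.** *Let $G$ be a strongly connected mixed graph with non-negative rational lengths and $k$ odd nodes, and let $0<\varepsilon\le\frac12$. A postman tour of length at most $(1+\varepsilon)\mathrm{OPT}$ can be found deterministically in time $(1/\varepsilon)^{O(k/\varepsilon^2)}$ times a polynomial in the input size. The polynomial does not depend on $k$ or $\varepsilon$.*

*Proof.* The cases $L=0$ and $k=0$ have been dealt with. Suppose first that $1/\varepsilon$ is an integer, and run the layering algorithm.

Let $z_i$ be the value of $z(x)$ on the $i$th entry to Step 3. The sets $Y_i$ are disjoint, and $c(Y_i)\ge z_i/2$. Since $c(E)\le L$, we have $\sum z_i\le2L$. Each $z_i$ exceeds $\varepsilon L$, so $r<2/\varepsilon$, and by (3.2) the widths sum to at most $24k/\varepsilon^2$. Thus (4.1) holds at every call of the box algorithm.

Call the work done in Steps 1 and 2 with a fixed $X$ a *phase*. By Step 0 or Lemma 4.1, each phase starts with $f_X(x)\le\mathrm{OPT}+\varepsilon L$. Define

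$$g(t)=\begin{cases}t,&0\le t\le\varepsilon L,\\ 2\varepsilon L-(\varepsilon L)^2/t,&t>\varepsilon L,\end{cases}\qquad \Phi(x)=f_X(x)+g(z(x)).$$

The function $g$ is increasing, concave and less than $2\varepsilon L$. At the start of a phase, therefore,

$$\Phi(x)\le\mathrm{OPT}+3\varepsilon L. \tag{5.1}$$

Reducing $x$ does not increase $\Phi$. In Step 2, $\eta$ is the derivative of $g$ at $z(x)$. If that step replaces $x$ by $x'$, then concavity and Lemma 3.1 give

$$\Phi(x')-\Phi(x)\le f_X(x')-f_X(x)+\eta\,(z(x')-z(x))<0.$$

So (5.1) holds throughout the phase.

The value of $\Phi$ is determined by the non-negative integers $f_X(x)\le4L$ and $z(x)\le L$. A phase thus makes at most $(4L+1)(L+1)$ improvements. Together with (2.3) and Lemma 4.1, this proves termination and the time bound.

At termination $z(x)\le\varepsilon L$, so $\ell(x)=\Phi(x)\le(1+3\varepsilon)\mathrm{OPT}$. For the original lengths, the ratio is at most $(1+\varepsilon)(1+3\varepsilon)\le1+6\varepsilon$. To obtain the theorem as stated, run the algorithm with $1/\lceil6/\varepsilon\rceil$ in place of $\varepsilon$. ∎

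## 6. The problem with few odd nodes is hard

We now show that the error in Theorem 5.1 cannot be removed, and that its exponential factor cannot be avoided, under standard assumptions.

By [11], the exponential time hypothesis (ETH) implies that satisfiability of 3-CNF formulas with $s$ variables and clauses in all cannot be decided in time $2^{o(s)}$. The gap exponential time hypothesis (Gap-ETH) [6, 12], with the usual reduction to bounded occurrence [15], gives positive constants $\delta,\gamma_0,d$ with the following property. For 3-CNF formulas with $n$ variables, each occurring at most $d$ times, no algorithm running in time $O(2^{\gamma_0n})$ distinguishes the satisfiable ones from those in which every assignment leaves more than $\delta n$ clauses unsatisfied.

**Theorem 6.1.** *It is NP-complete to decide whether a strongly connected mixed graph with exactly two odd nodes has a postman tour of at most a given length. This holds even for planar graphs with all lengths 1 and all degrees at most four.*

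**Theorem 6.2.** (a) *Under ETH, no algorithm attains ratio $1+\varepsilon$ on graphs with two odd nodes in time $2^{o(1/\varepsilon)}$ times a polynomial in the input size.*

(b) *Under Gap-ETH, there are constants $\gamma,\theta>0$ such that no algorithm attains ratio $1+\varepsilon$ in time $2^{\gamma k/\varepsilon}$ times a polynomial in the input size. This holds for each fixed $\varepsilon\le\theta$ as $k$ varies, and for each fixed even $k\ge2$ as $\varepsilon$ varies.*

Both theorems come from one construction. Take a formula with $n$ variables in which each clause has three occurrences of literals, repeating a literal if necessary. We first build a network with three kinds of arcs. A *free* arc may carry any non-negative integer, a *double* arc may carry 0 or 2, and a *fixed* arc must carry 1. These are their *legal* values.

For variable $i$, take nodes $s_i$ and $t_i$ and join them by two internally disjoint *tracks*, one for each of its literals. A track is a series of segments, one for each occurrence of the literal. A segment has a left end $l$, a right end $r$ and a *peak* $y$, with free arcs $(y,l)$ and $(y,r)$ and a double arc $(l,r)$. The right end of a segment is the left end of the next. If the literal does not occur, its track is a single free arc $(s_i,t_i)$.

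For a clause whose occurrences have segments $(l_j,y_j,r_j)$, $j=1,2,3$, take new nodes $u,v,w$ and the double arcs

$$(r_1,u),\ (l_2,u),\ (r_2,v),\ (l_3,v),\ (u,w),\ (v,w),\ (w,y_1),\ (w,y_2),\ (w,y_3).$$

Divide the variables into $k/2$ non-empty *blocks* of consecutive variables. Within each block, add the free arcs $(t_i,s_{i+1})$, and a fixed arc from its last $t_i$ to its first $s_i$. The nodes of a block are the nodes of its tracks. If there are several blocks, connect the network by a new node with a double arc to the first node of each block.

Now obtain a mixed graph by replacing each arc, according to its kind:

- A free arc becomes a directed edge of length 0 in the same direction and a directed edge of length 1 in the opposite direction.
- A double arc becomes a directed edge in the same direction and a parallel undirected edge, both of length 1. This device is from [10].
- A fixed arc becomes a directed edge of length 1.

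When the edges of length 1 are traversed exactly once, the possible net flows through a replacement are exactly the legal values of its arc. The graph is strongly connected, since the free and double arcs connect the network and their replacements can be crossed both ways. Its odd nodes are the $k$ ends of the fixed arcs. Its total edge length $W$ is linear in the number of variables and clauses.

**Lemma 6.3.** *If the formula is satisfiable, then $\mathrm{OPT}=W$. If $\mathrm{OPT}=W+t$ and each block has at most $\beta$ occurrences, then some assignment leaves at most $(\beta+1)t$ clauses unsatisfied.*

*Proof.* Given a satisfying assignment, we pass one unit through each block, along the track of the false literal of each variable, and return it by the fixed arc. To pass a unit across a segment, send two units from $l$ through the node $w$ of its clause to $y$, and send one unit from $y$ to each of $l$ and $r$.

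A false first occurrence reaches $w$ by the route $l_1,r_1,u,w$, and a false third occurrence by $l_3,v,w$. A false second occurrence uses $l_2,u,w$ if the first is true. Otherwise the third is true, and it uses $l_2,r_2,v,w$. No double arc is used twice. All values are legal, so there is a postman tour of length $W$.

Conversely, a postman tour of length $W+t$ defines net flows on the arcs which are conserved at every node. Call an arc *spoiled* if one of its edges of length 1 is traversed more than once. At most $t$ arcs are spoiled, and the others have legal values. Call a block spoiled if a spoiled arc meets one of its nodes, and a clause spoiled if a spoiled arc meets its node $w$. At most $t$ blocks and $t$ clauses are spoiled.

In an unspoiled block, every node meets an even number of arcs with odd flow. These arcs are free or fixed, and so lie within the block. The fixed arc is one of them. Its ends are therefore joined, ignoring directions, by a path of free arcs with odd flow. For each variable of the block, this path follows one entire track. Declare the literal of that track false. Each peak on the path sends out positive flow, so it receives two units from the node $w$ of its clause. Assign the variables of spoiled blocks arbitrarily.

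The node $w$ of an unspoiled clause receives at most four units. If all the variables of that clause lie in unspoiled blocks, then at most two of its occurrences are false. Hence at most $t+\beta t$ clauses are unsatisfied. ∎

*Proof of Theorem 6.1.* The problem is in NP, since some optimum tour has at most $m(m+1)$ steps. For hardness, use a single block. By Lemma 6.3, $\mathrm{OPT}=W$ exactly when the formula is satisfiable.

De Berg and Khosravi [3] showed that 3-satisfiability remains NP-complete for formulas given with a plane drawing of the following kind. The variables lie along a horizontal line. Each clause either has only positive literals and lies above the line, or has only negative literals and lies below it. Vertical legs join the clauses to their variables. We draw a repeated literal with adjacent legs.

Number the variables, and the occurrences in each clause, from left to right. Draw the positive track of each variable above the line and the negative track below it, with the segments in the order of their legs and the peaks facing outward. Put $w$ at its clause, and let the arcs $(w,y_j)$ follow the legs.

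Put $u$ close to $w$, between legs 1 and 2. The arc $(r_1,u)$ follows the right side of leg 1, and $(l_2,u)$ follows the left side of leg 2. Place $v$ in the same way between legs 2 and 3. The arcs $(t_i,s_{i+1})$ follow the line, and the fixed arc goes around the whole drawing. The graph is therefore planar.

While some node has degree at least five, move three consecutive edges at that node to a new node, joined to the old one by an undirected edge of length 0. The new node has degree four, and the old degree falls by two. Planarity, OPT and the number of odd nodes are unchanged.

Let the resulting graph have $m$ edges, and put $R=m(m+1)+1$. Change each length 1 to $R$ and each length 0 to 1. The optimum is now at most $RW+R-1$ if the formula is satisfiable, and at least $R(W+1)$ otherwise. Finally, replace each edge of length $R$ by a path of $R$ unit edges of the same kind and direction. A circulation is constant along such a path, so by (2.1) the optimum does not change. ∎

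*Proof of Theorem 6.2.* For (a), use one block and $\varepsilon=1/(2W)$. A tour within ratio $1+\varepsilon$ has length $W$ exactly when the formula is satisfiable, and $W$ is linear in the size of the formula.

For (b), take a formula as in Gap-ETH and an even $k$ with $2\le k\le2n$. Use blocks of nearly equal size. Each has at most $4n/k$ variables, so we may take $\beta+1\le6dn/k$. Also $W\le Cn$ for a constant $C$. Choose a positive rational $\theta\le\min\{\frac12,\delta/(6dC)\}$. By Lemma 6.3, a satisfiable formula gives $\mathrm{OPT}=W$, while a formula of the other kind gives

$$\mathrm{OPT}>W+\frac{\delta k}{6d}\ge\left(1+\frac{\theta k}{n}\right)W.$$

Thus ratio $1+\varepsilon$ distinguishes the two whenever $\varepsilon\le\theta k/n$.

For fixed $k$, take $\varepsilon=\theta k/n$. For fixed $\varepsilon\le\theta$, take $k=2\lceil\varepsilon n/(2\theta)\rceil$. In both cases $k/\varepsilon\le n/\theta+O(1)$. With $\gamma=\gamma_0\theta/2$, the supposed algorithm would contradict Gap-ETH. ∎

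The objective in [7] is the extra length $\mathrm{OPT}-c(E)$. Zaragoza Martínez [18] showed that this is NP-hard to approximate in general mixed graphs. By Lemma 6.3, it is NP-hard even to decide whether it is zero when there are two odd nodes. Theorem 5.1 therefore has no counterpart for the extra length, unless P = NP.

The results also apply to a postman who starts at a node $s$ and must finish at a different node $t$. Deleting the fixed edge from the construction with one block shows that this problem is NP-hard even when every node is even. To approximate it, suppose that such a walk exists, and let $P$ be the least length of one. Let $P'$ be the minimum of $f$ when one net unit is sent from $s$ to $t$. As in Section 2, $P'\le P\le2P'$, and we may assume $P'>0$. Add a directed edge of length $4P'$ from $t$ to $s$, and apply Theorem 5.1 with $\varepsilon<\frac13$. The tour obtained is shorter than $8P'$, so it uses the new edge once. Removing that edge leaves a walk of length at most $(1+5\varepsilon)P$.

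Two questions remain. Under Gap-ETH, the exponent in Theorem 5.1 has the right order in $k$ for each small fixed $\varepsilon$, but we have not closed the gap between $\varepsilon^{-1}$ and $\varepsilon^{-2}\log(1/\varepsilon)$. Also, the proof does not cover the windy problem, in which the two directions of an edge may have different lengths. There the total undercharge over all edges need not be bounded by $L$, and our bound on the number of layerings fails.

## References

[1] H.-C. An, R. Kleinberg and D.B. Shmoys, "Improving Christofides' algorithm for the s-t path TSP", *Journal of the ACM* 62 (2015).

[2] S. Arora, "Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems", *Journal of the ACM* 45 (1998) 753–782.

[3] M. de Berg and A. Khosravi, "Optimal binary space partitions for segments in the plane", *International Journal of Computational Geometry and Applications* 22 (2012) 187–205.

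[4] R. van Bevern, T. Fluschnik and O.Yu. Tsidulko, "On approximate data reduction for the Rural Postman Problem: Theory and experiments", arXiv:1812.10131.

[5] R. van Bevern, R. Niedermeier, M. Sorge and M. Weller, "Complexity of arc routing problems", in: *Arc routing: Problems, methods, and applications* (SIAM, Philadelphia, 2014).

[6] I. Dinur, "Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover", Electronic Colloquium on Computational Complexity, Report TR16-128 (2016).

[7] J. Edmonds and E.L. Johnson, "Matching, Euler tours and the Chinese postman", *Mathematical Programming* 5 (1973) 88–124.

[8] G.N. Frederickson, "Approximation algorithms for some postman problems", *Journal of the ACM* 26 (1979) 538–554.

[9] G. Gutin, M. Jones and B. Sheng, "Parameterized complexity of the k-arc Chinese postman problem", arXiv:1403.1512.

[10] G. Gutin, M. Jones and M. Wahlström, "Structural parameterizations of the mixed Chinese postman problem", arXiv:1410.5191.

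[11] R. Impagliazzo, R. Paturi and F. Zane, "Which problems have strongly exponential complexity?", *Journal of Computer and System Sciences* 63 (2001) 512–530.

[12] P. Manurangsi and P. Raghavendra, "A birthday repetition theorem and complexity of approximating dense CSPs", in: *Proceedings of ICALP* (2017).

[13] D. Marx, B. O'Sullivan and I. Razgon, "Finding small separators in linear time via treewidth reduction", *ACM Transactions on Algorithms* 9 (2013).

[14] C.H. Papadimitriou, "On the complexity of edge traversing", *Journal of the ACM* 23 (1976) 544–554.

[15] C.H. Papadimitriou and M. Yannakakis, "Optimization, approximation, and complexity classes", *Journal of Computer and System Sciences* 43 (1991) 425–440.

[16] B. Raghavachari and J. Veerasamy, "A 3/2-approximation algorithm for the mixed postman problem", *SIAM Journal on Discrete Mathematics* 12 (1999) 425–433.

[17] V. Traub and J. Vygen, "Approaching 3/2 for the s-t-path TSP", *Journal of the ACM* 66 (2019).

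[18] F.J. Zaragoza Martínez, "Postman problems on mixed graphs", Ph.D. Thesis, University of Waterloo (2003).

[19] R. Zenklusen, "A 1.5-approximation for path TSP", in: *Proceedings of SODA* (2019) 1539–1549.
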